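# Minimax Rates for Nonlinear Canonical Correlation over Besov Classes, and a Computational Gap under Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse additive CCA looks for nonlinear correlations between two high-dimensional vectors, and it begins by screening pairs of variables. We determine how weak a correlation can be measured, with and without a limit on computation. We assume that every cross pair has a bounded density, with marginals bounded below, in a Besov ball with integrability $1\le q\le2$ and smoothness $\alpha\ge1/q$. The additive functions use a fixed number of variables and are normalized by the sum of their component variances. The marginals are unknown, and no eigengap or rank condition is imposed.

We find the minimax rate for estimating the correlation, up to logarithms of the sample size $n$, allowing exponentially many variables. For polynomially many variables, we also find the best exponent attainable in polynomial time, assuming the planted clique hypothesis. The two exponents differ for every $q<2$, even when each vector has a single coordinate. For densities of bounded variation the rates are $n^{-3/10}$ and $n^{-1/4}$. Finding the optimal transformations has the slower rate regardless of computing time.

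## 1. Introduction

Canonical correlation analysis (Hotelling, 1936) measures the dependence between $X\in\mathbb R^{p_1}$ and $Y\in\mathbb R^{p_2}$ by the largest correlation between a linear function of each. The sparse additive CCA of Balakrishnan et al. (2012) replaces linear functions by sums $f=\sum_{j\in I}f_j(X_j)$ and $g=\sum_{k\in J}g_k(Y_k)$. In the normalization of their functional formulation, the population problem is

$$\rho_{IJ}=\sup_{f,g}\ \mathrm{cor}(f,g),\qquad \mathrm{cor}(f,g)=\frac{\mathrm{Cov}(f,g)}{(\sum_j\mathrm{Var}f_j)^{1/2}(\sum_k\mathrm{Var}\,g_k)^{1/2}},\tag{1}$$

with $0/0=0$. We impose sparsity by counting variables, and write $\rho_s=\max_{|I|,|J|\le s}\rho_{IJ}$. For a single pair, $\rho_{jk}$ is the maximal correlation of Rényi (1959), the target of the ACE algorithm of Breiman & Friedman (1985).

To make the problem tractable, Balakrishnan et al. first threshold estimates of the pairwise nonlinear correlations. Their theory concerns covariances over a fixed ball of smooth functions, which heavily discounts dependence at fine scales. They ask whether bicluster structure could reveal weaker marginal correlations, and they suggest using the method for interpretable independence tests. Both questions depend on a more basic one: what is the weakest nonlinear correlation that can be detected, and can an efficient procedure detect it?

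Earlier work treats neighboring questions. Fukumizu et al. (2007) and Fan & Lian (2016) study estimation of the canonical functions in kernel CCA. Berrett et al. (2021) and Albert et al. (2022) give optimal independence tests under $L_2$-type separation. Lepski & Spokoiny (1999) show that inhomogeneous smoothness slows $L_2$ testing. For linear sparse CCA, Gao et al. (2017), following Berthet & Rigollet (2013), derive a computational barrier from planted clique. That barrier requires a growing number of active variables.

The closest results concern matrices in Gaussian noise. Butucea & Ingster (2013) and Ma & Wu (2015) give the statistical and computational limits of submatrix detection. Knight & Chhor (2026) handle unbalanced submatrices by scanning $\chi^2$ statistics along one dimension. Cai & Wu (2020) study detection of row- and column-sparse matrices under operator norm separation. Thépaut & Verzelen (2021) show that the operator norm of an unstructured rectangular matrix can be estimated faster than by plug-in.

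In this paper we answer the question for fixed $s$ and bounded pairwise densities in Besov balls with $1\le q\le2$ and $\alpha\ge1/q$, with marginals bounded below. We obtain the minimax rate for $\rho_s$ up to powers of $\log n$. For polynomially many variables, wavelet thresholding followed by a singular value decomposition attains a rate that is polynomially slower when $q<2$. Under the planted clique hypothesis, no efficient procedure improves its exponent.

This gap is present for two real random variables. In that case the model is a convex set of densities on the unit square, and the target is a singular value that is easy to compute from the density. The difficulty comes from a bicluster hidden inside the joint density of one pair.

The main technical step is the minimax upper bound. We show that on a Besov ball, the top singular value is determined by two families of functionals that can be estimated more accurately than the operator itself.

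Section 2 describes the model and Section 3 the two estimators. Section 4 connects them to marginal thresholding. Section 5 states the results and Section 6 gives examples. All proofs are in the supplementary material that follows the references.

## 2. Sparse additive CCA over Besov spaces

Fix $1\le q\le2$, $\alpha\ge1/q$ and an integer $s\ge1$. Let $\mathcal B$ be a normed space of functions on $[0,1]^2$ with continuous embeddings $B^\alpha_{q,1}\subset\mathcal B\subset B^\alpha_{q,\infty}$. This includes the Sobolev space $W^{\alpha,q}$ and, for $\alpha=q=1$, the functions of bounded variation. Fix $L>\max(1,\|1\|_{\mathcal B})$.

Let $\mathcal P$ be the set of laws on $[0,1]^{p_1+p_2}$ under which every pair $(X_j,Y_k)$ has a density $\pi_{jk}$, with marginals $\mu_j$ and $\nu_k$, such that

$$\|\pi_{jk}\|_{\mathcal B}\le L,\qquad \pi_{jk}\le L,\qquad \mu_j,\nu_k\ge1/L.$$

We observe $n\ge2$ independent draws. Put $p=\max(p_1,p_2)$ and $t=\log(ep)$, and assume $t\le n$. The constants $c,C$ depend only on $\alpha,q,\mathcal B,L,s$.

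Our rates use the exponents

$$\tau=\frac1q-\frac12,\qquad\beta=\alpha-\tau,\qquad \beta_*=\begin{cases}\alpha,&\alpha\ge3\tau,\\[2pt] \dfrac{3\alpha q}{6-2\alpha q},&\alpha<3\tau,\end{cases}$$

$$r=\frac{\beta}{2\beta+1},\qquad r_*=\frac{\beta_*}{2\beta_*+1}=\min\Big\{\frac{\alpha}{2\alpha+1},\frac{3\alpha q}{4\alpha q+6}\Big\}.$$

We always have $\alpha\ge2\tau$, $\beta\ge1/2$ and $\beta_*\le\alpha$. If $q<2$ then $r_*>r$ (Appendix A). Define

$$\varepsilon_*=\max\left\{n^{-r_*},\ \sqrt{\frac tn},\ \min\left[\Big(\frac{t^{\alpha-2\tau}}{n^{2\alpha-3\tau}}\Big)^{\frac1{1+4\alpha-6\tau}},\Big(\frac{\sqrt t}{n}\Big)^{\frac{\alpha q}{1+2\alpha q}}\right]\right\}.\tag{2}$$

When $p$ is at most polynomial in $n$, this equals $n^{-r_*}$ up to logarithms.

Write $h_{jk}=\pi_{jk}-\mu_j\otimes\nu_k$. Substituting $f_j=u_j/\sqrt{\mu_j}$ and $g_k=v_k/\sqrt{\nu_k}$ in (1) shows that $\rho_{IJ}$ is the norm of the block integral operator on Lebesgue $L_2$ with kernels

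$$T_{jk}=h_{jk}/\sqrt{\mu_j\otimes\nu_k},\qquad j\in I,\ k\in J.$$

We expand kernels in products of orthonormal wavelets on $[0,1]$ of regularity greater than $\max(\alpha,1)$ (Cohen et al., 1993). The scaling functions form level $0$, and level $\ell$ has on the order of $m_\ell=2^\ell$ elements. We use $|\cdot|_q$ for entrywise norms and $\|\cdot\|$ for Euclidean and operator norms. For kernels in a bounded subset of $B^\alpha_{q,\infty}\cap L_\infty$, the block of coefficients at levels $(\ell,\ell')$ satisfies

$$|\Theta^{\ell\ell'}|_q\le CD^{2\tau-\alpha},\qquad|\Theta^{\ell\ell'}|_2\le CD^{-\alpha q/2},\qquad D=\max(m_\ell,m_{\ell'}).\tag{3}$$

## 3. Two estimators

### 3.1. A thresholded singular value decomposition

The first procedure estimates the whole operator, using wavelet thresholding as in Donoho et al. (1996).

> **Algorithm 1.** Set $S=n^{1/(2\beta+1)}$ and $\vartheta=C\log n/\sqrt n$.
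>
> 1. Compute the empirical wavelet coefficients of each $\pi_{jk}$. Keep the blocks with $D\le S$, hard threshold those with $S<D\le\sqrt n$ at $2\vartheta$, and discard the rest. Call the result $\tilde\pi_{jk}$.
> 2. Let $\hat\mu_j$ and $\hat\nu_k$ be the corresponding marginals of $\tilde\pi_{j1}$ and $\tilde\pi_{1k}$, clipped to $[1/L,L]$.
> 3. Set $\hat T_{jk}=(\tilde\pi_{jk}-\hat\mu_j\otimes\hat\nu_k)/\sqrt{\hat\mu_j\otimes\hat\nu_k}$ and $\hat\rho_{IJ}=\|\hat T_{IJ}\|$.
> 4. For the sets $I,J$ of size at most $s$ maximizing $\hat\rho_{IJ}$, compute leading singular functions $\hat u,\hat v$. Return $\hat f_j=\hat u_j/\sqrt{\hat\mu_j}$ and $\hat g_k=\hat v_k/\sqrt{\hat\nu_k}$.

### 3.2. A matching estimator

The second procedure estimates selected functionals of the operator and returns the norm of a matrix that matches them. It is not efficient.

Set $S=\lceil n\varepsilon_*^2\rceil$. Retain the $\Lambda\le C\log n$ levels with $m_\ell\le n$. Call a retained level *fine* if $m_\ell>S$. For a fine level put

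$$\kappa_\ell=\lfloor S^2/m_\ell\rfloor\ \text{ if }m_\ell\le S^2/t,\qquad\kappa_\ell=0\ \text{ otherwise}.$$

Note that $\kappa_\ell+1\le S$. Let $S'=C_1\Lambda S$ and $\eta=C_2\varepsilon_*\log n$, where first $C_1$ and then $C_2$ are chosen large.

Let $\mathcal N(k)$ be a $1/n$-net of the $k$-sparse vectors in the unit ball, with $\log|\mathcal N(k)|\le Ck\log n$. Let $\mathcal D$ consist of the functions with values in $[1/L,L]$ in a ball of $B^\alpha_{q,\infty}[0,1]$ large enough to contain all marginals from $\mathcal P$.

Given $I,J$, let $\mathcal H$ be the set of symmetric matrices

$$H=\begin{pmatrix}0&\Theta\\ \Theta^T&0\end{pmatrix}$$

for which $\Theta$ satisfies (3) with a sufficiently large constant. Rows and columns are indexed by a variable and a retained wavelet. Write $P_\ell$ for the projection onto all coordinates of level $\ell$.

> **Algorithm 2.**
>
> 1. With one third of the data, use median-of-means to estimate the inner products of each marginal's coefficient vector with all members of $\mathcal N(S')$. Choose $\hat\mu_j,\hat\nu_k\in\mathcal D$ matching these within $\eta/3$, or the constant $1$ if there is no match.
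> 2. For each $I,J$, let $H\in\mathcal H$ contain the unknown coefficients of $\tilde T_{jk}=h_{jk}/\sqrt{\hat\mu_j\otimes\hat\nu_k}$. With the remaining data, estimate:
>    - $x^THy$ for $x,y\in\mathcal N(S')$, by median-of-means;
>    - $\|P_\ell Hg\|$ for fine $\ell$ with $\kappa_\ell\ge1$ and $g\in\mathcal N(\kappa_\ell)$, by Lemma 5.1.
> 3. Let $\hat\rho_{IJ}$ be the largest $\|H'\|$ among $H'\in\mathcal H$ matching all these estimates within $\eta/3$, or $0$ if there is none.

## 4. Marginal thresholding

Say that a screening rule *works at level* $\zeta_n$ if, with probability tending to one uniformly over $\mathcal P$, it keeps no pair with $\rho_{jk}=0$ and every pair with $\rho_{jk}\ge\zeta_n$. Uniformly accurate estimates of the $\rho_{jk}$ give such a rule by thresholding. Conversely, any such rule gives an independence test, by rejecting when some pair is kept.

The following calculation indicates why computation matters. Cut the unit square into $m\times m$ cells, with $m\approx\sqrt n$. Choose $k$ scattered rows and $k$ scattered columns, and put a bump of constant height in each of the $k^2$ cells where they meet. The total variation is of order $k^2/m$, and the maximal correlation is of order $k/m$.

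Bounded variation therefore allows $k\approx\sqrt m$, with correlation $n^{-1/4}$. An exhaustive scan detects this bicluster easily. However, $\sqrt m$ is also the size below which planted cliques are believed to be hard to detect.

## 5. Main theoretical results

The analysis of Algorithm 2 rests on three lemmas. The first estimates a Euclidean norm at very high confidence using only second moments. This matters because most cells at fine levels may contain no observations.

**Lemma 5.1 (Estimating a norm).** *Consider $N$ i.i.d. vectors in $\mathbb R^d$ with mean $\theta$ and covariance at most the identity. For $1\le u\le cN$, there is an estimator of $\|\theta\|$ whose error is at most $C\{(u+\sqrt{du})/N\}^{1/2}$ with probability at least $1-3e^{-u}$.*

The next two lemmas are deterministic and use the notation of Section 3.2.

**Lemma 5.2 (Spread vectors interact weakly).** *Let $x$ be supported on a fine level $\ell$. Suppose $\|x\|,\|y\|\le1$, $|x|_\infty\le S^{-1/2}$ and $|y|_\infty\le(\kappa_\ell+1)^{-1/2}$. Then $|x^THy|\le\eta$ for every $H\in\mathcal H$.*

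**Lemma 5.3 (Stability of the top singular value).** *Suppose $H,H'\in\mathcal H$ satisfy:*

*(a) $|x^T(H-H')y|\le\eta$ for all $S'$-sparse $x,y$ in the unit ball;*

*(b) $\big|\|P_\ell Hg\|-\|P_\ell H'g\|\big|\le\eta$ for all fine $\ell$ and all $\kappa_\ell$-sparse $g$ in the unit ball.*

*Then $\big|\|H\|-\|H'\|\big|\le176\Lambda^2\eta$.*

Condition (b) compares only the lengths of two vectors. Thus $\|H-H'\|$ can be much larger than the difference of the norms.

**Theorem 5.4 (Minimax rate).** *In the setting of Section 2, for every $P\in\mathcal P$, Algorithm 2 satisfies*

$$\max_{|I|,|J|\le s}|\hat\rho_{IJ}-\rho_{IJ}|\le C\varepsilon_*\log^3n$$

*with probability at least $1-1/n$. Conversely, for every test of the uniform law against $\{P\in\mathcal P:\rho_1\ge c\varepsilon_*\}$, the type I error and the worst type II error sum to at least $1/2$. Consequently,*

$$c\varepsilon_*\le\inf_{\hat\rho}\sup_{P\in\mathcal P}\mathbb E|\hat\rho-\rho_s|\le C\varepsilon_*\log^3n.$$

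For the remaining theorems we assume $p\le n^{c_0}$ for a fixed $c_0$, on which constants may depend. This includes $p_1=p_2=1$. In statements about running time, $\alpha$ and $q$ are rational, the dimensions are computable in time polynomial in $n$, and algorithms read binary digits of the observations.

**Planted clique hypothesis.** *For every $\delta\in(0,1/2)$, no randomized polynomial-time test distinguishes $G(N,1/2)$ from the same graph with a clique planted on $\lfloor N^{1/2-\delta}\rfloor$ random vertices, with both error probabilities tending to zero.*

**Theorem 5.5 (Polynomial-time rate).** *Let $p\le n^{c_0}$.*

1. *Algorithm 1 runs in polynomial time. For every $P\in\mathcal P$, with probability at least $1-1/n$, it satisfies $\max_{|I|,|J|\le s}|\hat\rho_{IJ}-\rho_{IJ}|\le Cn^{-r}\log^2n$.*
2. *Assume the planted clique hypothesis and fix $\gamma>0$. No randomized polynomial-time test of the uniform law against $\{P\in\mathcal P:\rho_1\ge n^{-r-\gamma}\}$ has worst-case errors tending to zero. No randomized polynomial-time estimator of $\rho_s$ has worst-case risk $O(n^{-r-\gamma})$.*

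The exponent $r$ is the two-dimensional form of the one found by Lepski & Spokoiny (1999) for $L_2$ testing. It is a statistical limit there and a computational limit here. It becomes a statistical limit again if the procedure must exhibit the correlated functions.

**Theorem 5.6 (Canonical functions).** *Let $p\le n^{c_0}$. For every $P\in\mathcal P$, with probability at least $1-1/n$, Algorithm 1 satisfies*

$$\mathrm{cor}(\hat f,\hat g)\ge\rho_s-Cn^{-r}\log^2n.$$

*For any estimator returning additive functions, efficient or not, there are laws in $\mathcal P$ with $\rho_s\ge cn^{-r}$ under which $\mathrm{cor}(\hat f,\hat g)\le\rho_s/2$ with probability tending to one.*

Combining Theorems 5.4 and 5.5 with the first paragraph of Section 4 gives the limits of screening.

**Corollary 5.7 (Marginal thresholding).** *Some screening rule works at level $C\varepsilon_*\log^3n$, and none works at level $c\varepsilon_*$. If $p\le n^{c_0}$, a polynomial-time rule works at level $Cn^{-r}\log^2n$. In that regime, under the planted clique hypothesis, no polynomial-time rule works at level $n^{-r-\gamma}$ for any $\gamma>0$.*

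## 6. Examples

Table 1 evaluates the rates for familiar classes. The gap opens as soon as derivatives are measured in $L_q$ with $q<2$, which allows roughness to concentrate in small regions.

| Pairwise densities | Minimax rate | Polynomial-time rate |
|---|---|---|
| $W^{2,2}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $W^{2,1}$ | $n^{-2/5}$ | $n^{-3/8}$ |
| $W^{1,2}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $W^{1,1}$ or bounded variation | $n^{-3/10}$ | $n^{-1/4}$ |

*Table 1. Rates for $\rho_s$, up to logarithms, for fixed $s$ and polynomially many variables. Where the columns differ, optimality of the polynomial-time exponent assumes planted clique.*

For bounded variation and general $p$, formula (2) reduces to

$$\varepsilon_*=\max\{n^{-3/10},\ (\sqrt t/n)^{1/3},\ \sqrt{t/n}\}.$$

The number of variables has no effect on this rate until $\log p$ reaches $n^{1/5}$. The familiar level $\sqrt{\log p/n}$ takes over only when $\log p$ reaches $\sqrt n$.

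## 7. Discussion

Bicluster structure does reveal weaker marginal correlations, and it can occur within a single pair of variables. For $q<2$ and polynomially many variables, scanning for it improves the rate by a power of $n$. Under the planted clique hypothesis, that improvement cannot be obtained efficiently. Theorem 5.6 also shows that interpretability has a statistical price: some correlations can be measured accurately although no method can return functions attaining more than half their value.

Several questions remain. We have not determined the logarithmic factors, and our procedures use the smoothness parameters. For $\alpha<1/q$, the natural hard instances have far fewer observations than cells, and our reduction does not cover them. It would also be useful to let $s$ grow, and to treat normalization by $\mathrm{Var}f$ and $\mathrm{Var}\,g$ when $s>1$.

# Supplementary material

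## A. Preliminaries

**Besov spaces.** We use two standard facts.

- *Jackson's inequality* (Cohen, 2003, Chapter 3). A function $K\in B^\alpha_{q,\infty}$ is within $Cm_\ell^{-\alpha}\|K\|_{B^\alpha_{q,\infty}}$, in $L_q$, of the span of products of wavelets of levels below $\ell$.
- *Products and composition* (Bahouri et al., 2011, Section 2.8). Multiplication, and composition with a fixed smooth function, map bounded subsets of $B^\alpha_{q,\infty}\cap L_\infty$ to bounded subsets. This passes from $\mathbb R^2$ to the square by higher-order reflection.

By the second fact, the kernels $\tilde T_{jk}$ of Algorithm 2 lie in a fixed bounded subset of $B^\alpha_{q,\infty}\cap L_\infty$, whatever $\hat\mu_j,\hat\nu_k\in\mathcal D$ are chosen.

To prove (3), subtract from $K$ its Jackson approximant at level $\max(\ell,\ell')$. This leaves the block $\Theta^{\ell\ell'}$ unchanged. Let $q'$ be conjugate to $q$. The basis functions in the block have boundedly overlapping supports and $L_{q'}$ norm at most $C(m_\ell m_{\ell'})^\tau$. Hölder's inequality therefore gives

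$$|\Theta^{\ell\ell'}|_q\le CD^{-\alpha}(m_\ell m_{\ell'})^\tau.$$

Boundedness of $K$ gives $|\Theta^{\ell\ell'}|_\infty\le C(m_\ell m_{\ell'})^{-1/2}$. Both parts of (3) follow, using $|\Theta|_2^2\le|\Theta|_q^q|\Theta|_\infty^{2-q}$ and $\tau q=1-q/2$. In one dimension, the same argument gives $|\theta^\ell|_q\le Cm_\ell^{-\beta}$ for the coefficients of members of $\mathcal D$.

**Changing the weights.** The kernels $h_{jk}$ are bounded. Thus, for estimates with values in $[1/L,L]$, bounding the operator norm by the Hilbert–Schmidt norm gives

$$\|\tilde T_{IJ}-T_{IJ}\|\le C\max_{j,k}\big(\|\hat\mu_j-\mu_j\|_2+\|\hat\nu_k-\nu_k\|_2\big).\tag{4}$$

**Exponents.** For $D\ge S\ge1$,

$$\min\{D^{3\tau-\alpha}S^{-3\tau},\,D^{-\alpha q/2}\}\le S^{-\beta_*}.\tag{5}$$

If $\alpha\ge3\tau$, the first term is at most $S^{-\alpha}$. Otherwise the first term increases in $D$ and the second decreases. They meet at $D=S^{3/(3-\alpha q)}$, where both equal $S^{-\beta_*}$.

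Solving each inequality below for $\varepsilon$ shows that $\varepsilon_*$ is the least $\varepsilon$ for which $S=n\varepsilon^2$ and $M=S^2/t$ satisfy

$$S\ge t,\qquad S^{-\beta_*}\le\varepsilon,\qquad\min\{M^{2\tau-\alpha}S^{-\tau},\,M^{-\alpha q/2}\}\le\varepsilon.\tag{6}$$

Rounding $S$ upward preserves (6). For $t=1$, the third condition follows from the second by (5) with $D=S^2$. Since the terms of (2) depend on $t$ through fixed powers, $\varepsilon_*$ is $n^{-r_*}$ up to logarithms when $t\le C\log n$.

Finally, let $q<2$. If $\alpha\ge3\tau$, then $\beta_*=\alpha>\beta$. Otherwise $z=\alpha q\in[1,3/2)$, and

$$\beta=\frac{z-1}q+\frac12\le z-\frac12<\frac{3z}{6-2z}=\beta_*,$$

because $2z^2-4z+3>0$. Hence $r_*>r$.

## B. Proofs of the lemmas

### B.1. Proof of Lemma 5.1

We use Theorem 1 of Lugosi & Mendelson (2019). From $N$ i.i.d. vectors with covariance $\Sigma$, and for $u\ge1$, one can estimate the mean within

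$$C\big(\sqrt{\mathrm{tr}\,\Sigma/N}+\sqrt{\|\Sigma\|u/N}\big)$$

with probability at least $1-e^{-u}$. In dimension one, median-of-means achieves this. The uniform counting argument below also follows their method.

Divide the first half of the sample into $k=\lceil50u\rceil$ groups of equal size. Write the group means as $\theta+e_i$. The $e_i$ are independent and centered, with covariance at most $v$ times the identity, where $v=Cu/N$. Chebyshev's and Hoeffding's inequalities show that, with probability at least $1-e^{-u}$,

$$|\langle e_i,\theta\rangle|\le\sqrt{10v}\,\|\theta\|\quad\text{for all but at most }k/5\text{ indices}.\tag{7}$$

Put $b=40\sqrt v\,(1+\sqrt{d/k})\le C\sqrt{(u+d)/N}$ and

$$W=\sup_{\|z\|\le1}\sum_i\min\{1,|\langle e_i,z\rangle|/b\}.$$

Symmetrization and contraction give $\mathbb EW\le(k\sqrt v+4\sqrt{kdv})/b\le k/10$. By bounded differences, $W\le k/5$ with probability at least $1-e^{-u}$. On this event, for every $z$,

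$$|\langle e_i,z\rangle|\le b\|z\|\quad\text{for all but at most }k/5\text{ indices}.\tag{8}$$

Let $V$ be the span of the group means, so $\dim V\le k$. Project the second half of the sample onto $V$ and apply the cited estimator, conditionally on the first half. With probability at least $1-e^{-u}$, it returns $\check\theta=P_V\theta+z$ with $\|z\|\le C\sqrt{u/N}$. Since $\theta+e_i\in V$,

$$\langle\theta+e_i,\check\theta\rangle=\|\theta\|^2+\langle e_i,\theta\rangle+\langle\theta,z\rangle+\langle e_i,z\rangle.$$

Let $Q$ be the median of these $k$ observable numbers, and put $\omega^2=(u+\sqrt{du})/N$. At least $3k/5$ indices satisfy both (7) and (8), so

$$|Q-\|\theta\|^2|\le C(\|\theta\|\omega+\omega^2).$$

The estimator $\sqrt{\max(Q,0)}$ has error at most $C\omega$. If $\|\theta\|\ge\omega$, this follows by dividing the display by $\|\theta\|$. Otherwise both the estimator and $\|\theta\|$ are at most $C\omega$. ∎

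### B.2. Proof of Lemma 5.2

For $\|x\|\le1$, interpolation gives $|x|_{q'}\le|x|_\infty^{2\tau}$. By (3), Hölder's inequality and Cauchy–Schwarz,

$$|x^THP_{\ell'}y|\le C\min\{D^{2\tau-\alpha}S^{-\tau}(\kappa_\ell+1)^{-\tau},\ D^{-\alpha q/2}\},$$

where $D=\max(m_\ell,m_{\ell'})>S$.

If $m_\ell\le S^2/t$, then $\kappa_\ell+1\ge S^2/D$, and (5) bounds the minimum by $S^{-\beta_*}\le\varepsilon_*$.

If $m_\ell>M=S^2/t$, both terms are nonincreasing in $D$. The third condition in (6) then bounds the minimum by $\varepsilon_*$.

Summing over $\ell'$ gives $C\Lambda\varepsilon_*\le\eta$. ∎

### B.3. Proof of Lemma 5.3

The proof eliminates the spread part of an eigenvector by an approximate Schur complement. We may assume $\lambda=\|H\|\ge\lambda'=\|H'\|$ and $\lambda\ge4\Lambda^2\eta$. The spectrum of $H$ is symmetric, so there is a unit vector $w$ with $w^THw=\lambda$. Sums below run over fine levels.

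Order the entries of $w$ by magnitude, and let $g_\ell$ retain the first $\kappa_\ell$. Let $A$ be the union of:

- all coordinates of levels that are not fine;
- the positions of the $S$ largest entries of $w$;
- for each fine $\ell$, the positions of the $S$ largest entries of $P_\ell H'g_\ell$.

Then $|A|\le S'$. Let $w_A$ be the restriction of $w$ to $A$. Let $\Pi_\ell$ project onto the coordinates of level $\ell$ outside $A$, and set

$$x_\ell=\Pi_\ell w,\qquad x'_\ell=\lambda^{-1}\Pi_\ell H'g_\ell.$$

Since $\|H'\|\le\lambda$, all these vectors lie in the unit ball. By the choice of $A$, their entries are at most $S^{-1/2}$ in magnitude. Also $\|w_A-g_\ell\|\le1$ and $|w_A-g_\ell|_\infty\le(\kappa_\ell+1)^{-1/2}$.

Let $(G,z_\ell)$ stand for either $(H,x_\ell)$ or $(H',x'_\ell)$, and put $z=w_A+\sum_\ell z_\ell$. Expanding the quadratic form gives

$$z^T(G-\lambda)z=w_A^T(G-\lambda)w_A+\sum_\ell\big(2z_\ell^T\Pi_\ell Gg_\ell-\lambda\|z_\ell\|^2\big)+E,\tag{9}$$

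where

$$E=2\sum_\ell z_\ell^TG(w_A-g_\ell)+\sum_{\ell,\ell'}z_\ell^TGz_{\ell'}.$$

Lemma 5.2 applies to every term of $E$, since $\kappa_\ell+1\le S$. Hence $|E|\le3\Lambda^2\eta$. Define

$$\Phi(G)=w_A^T(G-\lambda)w_A+\lambda^{-1}\sum_\ell\|\Pi_\ell Gg_\ell\|^2.$$

Each summand in (9) is at most $\lambda^{-1}\|\Pi_\ell Gg_\ell\|^2$, with equality for $(H',x'_\ell)$. For $(H,x_\ell)$ we have $z=w$, so the left side of (9) vanishes. Writing $w'=w_A+\sum_\ell x'_\ell$, we obtain

$$\Phi(H)\ge-3\Lambda^2\eta,\qquad w'^T(H'-\lambda)w'\ge\Phi(H')-3\Lambda^2\eta.\tag{10}$$

Next,

$$\|\Pi_\ell Gg_\ell\|^2=\|P_\ell Gg_\ell\|^2-\|(P_\ell Gg_\ell)_A\|^2.$$

Both norms on the right are at most $\lambda$. When $H$ is replaced by $H'$, the first changes by at most $\eta$ by (b), and the second by at most $\eta$ by (a). Each square thus changes by at most $2\lambda\eta$. Applying (a) also to $w_A$ gives $|\Phi(H)-\Phi(H')|\le(1+4\Lambda)\eta$. Together with (10), this yields

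$$(\lambda-\lambda')\|w_A\|^2\le(\lambda-\lambda')\|w'\|^2\le-w'^T(H'-\lambda)w'\le11\Lambda^2\eta.$$

It remains to bound $\|w_A\|$ from below. By Lemma 5.2,

$$\lambda=w^THw\le\lambda\|w_A\|^2+2\lambda\|w_A\|+\Lambda^2\eta.$$

Since $\Lambda^2\eta\le\lambda/4$, this forces $\|w_A\|\ge1/4$. Therefore $\lambda-\lambda'\le176\Lambda^2\eta$. ∎

## C. Upper bounds

### C.1. Theorem 5.4

By the second bound in (3), all members of $\mathcal H$ have norm at most $C$. Also $\rho_{IJ}\le s$. We may therefore assume that $\varepsilon_*\log n$ is below a small constant, since otherwise the claim holds for any output of step 3.

**Marginals.** For a unit coefficient vector, the corresponding function of one observation has variance at most $L$. The logarithm of the number of estimates in step 1 is at most $C(S'\log n+t)\le CS\log^2n$. With probability at least $1-1/(2n)$, all of them are therefore accurate to $C\sqrt{S/n}\log n\le\eta/3$.

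On this event the true marginals are feasible, and every set of $S'$ retained coefficients of $\hat\mu_j-\mu_j$ has norm at most $\eta$. Choose the set consisting of all retained levels that are not fine and the $S$ largest coefficients of each fine level.

Removing the $S$ largest entries of a vector $\theta$ leaves Euclidean norm at most $S^{-\tau}|\theta|_q$. The remaining coefficients thus have norm at most

$$C\sum_{m_\ell>S}S^{-\tau}m_\ell^{-\beta}+C\sum_{m_\ell>n}m_\ell^{-\beta}\le C(S^{-\alpha}+n^{-1/2})\le C\varepsilon_*.$$

The same holds for $\hat\nu_k$. By (4), $\|\tilde T_{IJ}-T_{IJ}\|\le C\eta$. By (3), discarding blocks with $D>n$ changes $\tilde T_{IJ}$ by at most $C\sqrt{\log n/n}$ in Hilbert–Schmidt norm. Hence

$$\big|\|H\|-\rho_{IJ}\big|\le C\eta.\tag{11}$$

**Functionals.** Condition on step 1. Let $F(X)$ have entries $\psi(X_j)/\sqrt{\hat\mu_j(X_j)}$, for $j\in I$ and retained wavelets $\psi$. Define $G(Y)$ in the same way. From two independent observations $(X,Y)$ and $(X',Y')$, form

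$$F(X)\big(G(Y)-G(Y')\big)^T.$$

Its mean is $\Theta$. Let $Z$ be the corresponding symmetric block matrix, so $\mathbb EZ=H$.

The pairs $(X_j,Y_k)$ and $(X_j,Y'_k)$ have densities at most $L^2$, and $s$ is fixed. It follows that $\mathbb E(x^TZy)^2\le C$ for unit $x,y$. In particular, $P_\ell Zg$ has dimension at most $Cm_\ell$ and covariance at most $C$ times the identity. The remaining data supply on the order of $n$ independent copies of $Z$.

There are at most $e^{2st}$ choices of $I,J$. For the bilinear functionals, take confidence parameter $u=CS\log^2n$. The resulting error is at most $\eta/3$.

For a fine level with $\kappa_\ell\ge1$, both $\kappa_\ell$ and $t$ are at most $S^2/m_\ell$. We may therefore use Lemma 5.1 with $u=C(S^2/m_\ell)\log n$. Since

$$u+\sqrt{m_\ell u}\le CS\log n,$$

the error is again at most $\eta/3$. A union bound shows that all estimates in step 2 are this accurate with probability at least $1-1/(2n)$.

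**Conclusion.** On these events $H$ is feasible. Any feasible $H'$ agrees with it within $2\eta/3$ on the nets. Passing from the nets to all sparse vectors adds at most $C/n\le\eta/3$. Lemma 5.3 and (11) now give

$$|\hat\rho_{IJ}-\rho_{IJ}|\le C\Lambda^2\eta\le C\varepsilon_*\log^3n.$$

For $\hat\rho=\max_{I,J}\hat\rho_{IJ}$, the failure event adds at most $C/n$ to the risk. ∎

### C.2. Theorems 5.5 and 5.6

Put $\varepsilon=n^{-r}$. The parameter of Algorithm 1 satisfies $S=n\varepsilon^2\le\sqrt n$. We bound the operator norm of $\tilde\pi_{jk}-\pi_{jk}$ in three parts. Since $p\le n^{c_0}$, constants can be chosen so that all bounds hold simultaneously with probability at least $1-1/n$.

*Blocks with $D\le S$.* Together these form an average of independent rank-one matrices of size and norm at most $CS$. Boundedness of the density makes both matrix second moments at most $CS$. The matrix Bernstein inequality (Tropp, 2012) gives error

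$$C\big(\sqrt{S\log n/n}+S\log n/n\big)\le C\varepsilon\log n.$$

*Blocks with $S<D\le\sqrt n$.* Each coefficient averages variables bounded by $C\sqrt n$, with variance at most $L$. By Bernstein's inequality, all empirical coefficients are within $\vartheta$ of their means. Thresholding then estimates a coefficient $\theta$ within $3\min(|\theta|,\vartheta)$. By (3), the squared error of one block is at most

$$CS^{(2\tau-\alpha)q}\vartheta^{2-q}\le C(S/n)\log n,$$

where we used $n=S^{2\beta+1}$ and $q(\tau+1/2)=1$. There are at most $C\log^2n$ such blocks.

*Blocks with $D>\sqrt n$.* Their total squared norm is at most $Cn^{-\alpha q/2}\log n$. We have $\alpha q=1+q(\beta-1/2)\ge\beta+1/2\ge4r$, the last step being $(2\beta-1)^2\ge0$. The total is therefore at most $C\varepsilon^2\log n$.

Thus $\|\tilde\pi_{jk}-\pi_{jk}\|\le C\varepsilon\log^2n$ in operator norm. Applying this operator and its adjoint to the constant function bounds the $L_2$ errors of the marginals, and clipping does not increase them. Define $\tilde T$ using these estimated marginals. By (4),

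$$\|\hat T_{IJ}-\tilde T_{IJ}\|\le\zeta,\qquad\|\tilde T_{IJ}-T_{IJ}\|\le\zeta,\qquad\zeta=C\varepsilon\log^2n.$$

This proves the error bound in Theorem 5.5.

The estimated kernels and weights have Lipschitz constants polynomial in $n$. Replacing them by step functions on a grid of polynomial size changes them by at most $1/n$. The algorithm then consists of polynomially many finite singular value decompositions, so it runs in polynomial time.

For Theorem 5.6, fix the selected $I,J$ and write $\hat\rho=\|\hat T\|\ge\rho_s-2\zeta$. If $\hat\rho\le2\zeta$, the loss is at most $2\rho_s\le8\zeta$. Otherwise,

$$\mathrm{Cov}(\hat f,\hat g)=\langle\hat u,\tilde T\hat v\rangle\ge\hat\rho-\zeta>0.$$

Put $\Delta_j=\mu_j/\hat\mu_j-1$, so that $\|\Delta_j\|_\infty\le C$ and $\|\Delta_j\|_2\le C\zeta$. Write $\hat\rho\hat u=T\hat v+e$, where $\|e\|_2\le2\zeta$. The kernels of $T$ are bounded, so $\|T\hat v\|_\infty\le C$. Hence

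$$\sum_j\mathrm{Var}\hat f_j\le1+\sum_j\int\Delta_j\hat u_j^2\le1+\|\Delta\hat u\|_2\le1+C\zeta/\hat\rho.$$

The same bound holds for $\hat g$. It follows that

$$\mathrm{cor}(\hat f,\hat g)\ge\frac{\hat\rho-\zeta}{1+C\zeta/\hat\rho}\ge\rho_s-C'\zeta.\qquad∎$$

## D. Statistical lower bounds

### D.1. A family of alternatives

Fix an integer $R>\alpha$. Let $\phi_0(x)=(1-2x)(x(1-x))^R$ on $[0,1]$, extended by zero. For $a=1,\dots,m$, put

$$\varphi_a(x)=\sqrt m\,\phi_0(mx-a+1)/\|\phi_0\|_2.$$

These functions are orthonormal, have mean zero, and are supported on separate cells.

Let $u,v\in\mathbb R^m$ be unit vectors with $k_1$ and $k_2$ nonzero entries, respectively, of equal magnitude within each vector. Under $P_{uv}$, let $(X_1,Y_1)$ have density $1+h$, where

$$h(x,y)=\rho\sum_{a,b}u_av_b\varphi_a(x)\varphi_b(y).$$

Let all other coordinates be independent and uniform. Then all marginals are uniform and $\rho_s=\rho_1=\rho$.

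Put $K=k_1k_2$. The function $h$ has height at most $C\rho m/\sqrt K$ and support of area $K/m^2$. Each derivative up to order $R$ costs a factor $Cm$. The interpolation inequality $\|h\|_{B^\alpha_{q,1}}\le C\|h\|_q^{1-\alpha/R}\|h\|_{W^{R,q}}^{\alpha/R}$ gives $\|h\|_{\mathcal B}\le C\rho m^{\alpha-2\tau}K^\tau$. Hence $P_{uv}\in\mathcal P$ whenever

$$\rho\le c\,\bar\rho(m,K),\qquad\bar\rho(m,K)=\min\{m^{2\tau-\alpha}K^{-\tau},\ \sqrt K/m\}.\tag{12}$$

The two terms both equal $m^{-\alpha q/2}$ at $K=m^{2-\alpha q}$. For larger $K$, the first is the minimum.

### D.2. Theorem 5.4

We use the standard second-moment method. Suppose $k_1$ divides $m$. Divide the positions into $k_1$ equal groups, and give $u$ one nonzero entry in each group, with independent uniform position and sign. Give $v$ independent signs on its first $k_2$ positions.

Let $\mathcal L$ be the likelihood ratio of the mixture of $P_{uv}^{\otimes n}$ with respect to the uniform law, and put $\sigma=n\rho^2$. For an independent copy $(u',v')$,

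$$\mathbb E_0\mathcal L^2=\mathbb E\big(1+\rho^2\langle u,u'\rangle\langle v,v'\rangle\big)^n\le\mathbb Ee^{\sigma\langle u,u'\rangle\langle v,v'\rangle}.$$

If $\sigma\le k_1$ and $|y|\le1$, then

$$\mathbb Ee^{\sigma y\langle u,u'\rangle}=\Big[1+\frac{k_1}m\Big(\cosh\frac{\sigma y}{k_1}-1\Big)\Big]^{k_1}\le e^{\sigma^2y^2/m}.$$

The variable $\sqrt{k_2}\langle v,v'\rangle$ is a normalized Rademacher sum. Thus, for $\sigma\le k_1$,

$$\mathbb E_0\mathcal L^2\le e^{\sigma^2/m},\qquad\mathbb E_0\mathcal L^2\le\Big(1-\frac{2\sigma^2}{mk_2}\Big)^{-1/2},\tag{13}$$

where the second bound requires $2\sigma^2<mk_2$.

By symmetry, assume $p=p_1$. We may also hide the signal in $(X_j,Y_1)$ for a uniformly chosen $j$. Likelihood ratios for different $j$ have product expectation one, because they are conditionally independent with mean one given the observations of $Y_1$. If $\mathbb E_0\mathcal L^2\le e^{t/4}$, this larger mixture has $\chi^2$ divergence at most

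$$\frac{e^{t/4}-1}p\le\frac{e^t-1}{4p}<1.\tag{14}$$

Now set $S=n\varepsilon_*^2$ and $\rho=c\varepsilon_*$, so $\sigma=c^2S$. One of the three conditions in (6) is an equality. Parameters below are rounded within constant factors so that $k_1$ divides $m$ and $k_2\le m$. The constant $c$ is then taken small.

*Case 1: $S=t$.* Take $m=k_1=k_2=1$. Condition (12) holds because $t\le n$. Also $\mathbb E_0\mathcal L^2\le e^\sigma\le e^{t/4}$, so (14) applies.

*Case 2: $\varepsilon_*=S^{-\beta_*}$.* If $\alpha\ge3\tau$, take $m=k_1=k_2\asymp S$, which gives $\bar\rho\asymp S^{-\alpha}$. Otherwise take

$$m\asymp S^{3/(3-\alpha q)},\qquad k_1\asymp S,\qquad k_2\asymp S^2/m.$$

This is possible because $1\le\alpha q<3/2$. Here $K\asymp m^{2-\alpha q}$, so $\bar\rho\asymp m^{-\alpha q/2}\asymp S^{-\beta_*}$. In both situations (12) holds, $\sigma\le k_1$ and $mk_2\asymp S^2$. The second bound in (13) gives $\chi^2\le1$.

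*Case 3: the third condition in (6) is an equality.* Here $M=S^2/t\ge S$. Take

$$m\asymp M,\qquad k_1\asymp\max(S,M^{2-\alpha q}),\qquad k_2=1.$$

We can have $k_1\le m$ because $\alpha q\ge1$. By the remark after (12), $\bar\rho\asymp\min\{M^{2\tau-\alpha}S^{-\tau},M^{-\alpha q/2}\}=\varepsilon_*$. Moreover $\sigma\le k_1$ and $\sigma^2/m\le t/4$. The first bound in (13) and then (14) apply.

In every case, a mixture of laws in $\mathcal P$ with $\rho_s=\rho_1=c\varepsilon_*$ is within total variation $1/2$ of the uniform sample. This proves the testing bound. Thresholding an estimator at $\rho/2$ gives the risk bound. ∎

### D.3. Theorem 5.6

Take $m=k_1=\lceil n^{1/(2\beta+1)}\rceil$, let $v$ be the first coordinate vector, and set $\rho=cm^{-\beta}$. Condition (12) holds since $\beta\ge1/2$. Give $u$ independent signs.

For any output $(\hat f,\hat g)$, put $z_a=\langle\hat f_1,\varphi_a\rangle/\sqrt{\mathrm{Var}\hat f_1}$. Then $\|z\|\le1$, and under $P_{uv}$,

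$$\mathrm{cor}(\hat f,\hat g)\le\rho|\langle z,u\rangle|.$$

If the data are uniform, $z$ is independent of $u$. Hoeffding's inequality then bounds the probability of $|\langle z,u\rangle|>1/2$ by $2e^{-m/8}$.

The likelihood ratio of $P_{uv}^{\otimes n}$ has second moment $(1+\rho^2)^n\le e^{c^2m}$. By Cauchy–Schwarz, the same event has probability at most $(2e^{c^2m-m/8})^{1/2}$ under $P_{uv}^{\otimes n}$, averaged over $u$. This tends to zero for small $c$, and some $u$ attains at most the average. ∎

## E. The computational lower bound

We prove the second part of Theorem 5.5. The conversion of an edge into one of two distributions follows Ma & Wu (2015) and Hajek et al. (2015).

Fix a rational $0<\delta<\min(\gamma,1/2)$. The input is a graph on $N$ vertices, possibly containing a planted clique of size $k=\lfloor N^{1/2-\delta}\rfloor$. Let $m\in(N/4,N/2]$ be a power of two. Fix two disjoint sets of $m$ vertices, and let $G\in\{\pm1\}^{m\times m}$ record the edges between them.

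Under the null, $G$ has independent fair entries. Under the alternative, it equals $1$ on a rectangle $U\times V$ and is independent and fair elsewhere. With probability tending to one, $k/8\le|U|,|V|\le k$.

Set $n=\lceil m^{2\beta+1}\rceil\ge m^2$. Let $\theta$ be the largest power of two not exceeding $m^{1/2-\beta-\delta}$.

**Step 1: cells.** Assign $n$ observations independently and uniformly to the $m^2$ cells, and let $n_{ab}$ be the cell counts. Since $n/m^2\ge1$, a Chernoff bound gives $\max n_{ab}\le m^\delta n/m^2$ with probability tending to one. On this event,

$$n_{ab}\theta^2\le2m^{-\delta}\quad\text{for every cell}.\tag{15}$$

If the event fails, return an arbitrary sample.

**Step 2: signs.** For a given cell, let $Q_0$ be the uniform law on $\{\pm1\}^{n_{ab}}$, and let $Q_\theta$ be the product law with coordinate means $\theta$. On the event $\mathcal E=\{\theta\sum_i\xi_i\le1/3\}$,

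$$\frac{Q_\theta(\xi)}{Q_0(\xi)}=\prod_i(1+\theta\xi_i)\le e^{1/3}<\frac32.$$

By (15) and Hoeffding's inequality, $Q_\theta(\mathcal E^c)\le e^{-cm^\delta}$. For large $m$, the law $Q_+=Q_\theta(\cdot\mid\mathcal E)$ is therefore at most $2Q_0$, and $Q_-=2Q_0-Q_+$ is a probability law.

Draw the signs of the observations in cell $(a,b)$ from $Q_+$ if $G_{ab}=1$, and from $Q_-$ otherwise. A fair entry of $G$ produces exactly $Q_0$. A planted entry produces a law within $e^{-cm^\delta}$ of $Q_\theta$ in total variation.

**Step 3: positions.** Place an observation with sign $\xi$ inside its cell according to the density $1+\xi\phi_0(x)\phi_0(y)$ in local coordinates. To do so, draw $(x,y)$ uniformly. Keep it with probability $(1+\xi\phi_0(x)\phi_0(y))/2$, and otherwise replace $x$ by $1-x$. This gives the stated density because $\phi_0(1-x)=-\phi_0(x)$. Fill all remaining coordinates with independent uniform variables.

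**Law of the output.** Under the null, the output is within $o(1)$ in total variation of $n$ uniform observations. Under the alternative, condition on $U,V$. Summing the errors over cells shows that the output is within $o(1)+m^2e^{-cm^\delta}$ of $P_{uv}^{\otimes n}$. Here $u,v$ are the normalized indicators of $U,V$, and

$$\rho=\theta\|\phi_0\|_2^2\sqrt K/m,\qquad K=|U||V|.$$

For large $N$ we have $K\le m$. Using $\beta-1/2=\alpha-1/q$,

$$\frac{\rho m}{\sqrt K}\le\theta\to0,\qquad\rho m^{\alpha-2\tau}K^\tau\le\theta m^{\alpha-1/q}\le m^{-\delta}\to0.$$

Thus $P_{uv}\in\mathcal P$ by (12). Its correlation satisfies

$$\rho\ge cm^{-\beta-2\delta}\ge cn^{-r-\delta}\ge n^{-r-\gamma}$$

for large $N$.

**Running time.** The laws $Q_\pm$ are exchangeable and have explicit rational probabilities of polynomial bit length. They can be sampled to exponentially small error by first drawing the number of positive signs.

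In step 3, compute the acceptance probability from the first $C\log n$ digits of $x$ and $y$. Since $\phi_0$ is Lipschitz, this changes the law of each observation by at most $n^{-2}$ in total variation. Further digits are drawn when the algorithm requests them. The reduction therefore runs in polynomial time and adds only $o(1)$ error.

A polynomial-time test with vanishing errors at separation $n^{-r-\gamma}$ would now contradict the planted clique hypothesis.

Finally, suppose a polynomial-time estimator had worst-case risk $O(n^{-r-\gamma})$. By Markov's inequality and $\rho_s\ge\rho_1$, thresholding it at $\tfrac12n^{-r-\gamma/2}$ would give a test with vanishing errors at separation $n^{-r-\gamma/2}$. This is impossible by the argument above with $\gamma/2$ in place of $\gamma$. ∎
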